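\documentclass[10pt, oneside]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\rmax}{r_{max}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\med}{\operatorname{med}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{\bfseries Notes on the runtime of exact sampling with unknown widths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Exact simulation becomes much easier when the proposal can be restricted to regions where the target is large.
Given a proposal $P$ and a target $Q$ with ratio $r=dQ/dP$, A* sampling on the superlevel sets of $r$ takes $\mathcal O(1+D)$ steps, where $D=D_\infty[Q\|P]$ \cite{markou}.
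It needs samples from $P$ restricted to these sets, and it also needs their widths, that is, their masses under $P$.
Here we determine the cost of exact sampling when the widths are unknown.
For every pair whose ratio is bounded and has no plateaus, the optimal expected number of steps is, up to absolute constant factors,
\[
1+D+\int_0^D \frac{t\,dt}{1-\log Q\big(|\log r-\med \log r|>t\big)} .
\]
One sampler attains this on all pairs, and no exact sampler beats it on any pair.
The worst case is $\Theta(D^2)$, and some pairs of Gaussians on the line already cost $\Theta(D\log D)$.
\end{abstract}

\section*{Introduction \& Related Work}

\textbf{Introduction:}
Markou \cite{markou} proved that A* sampling \cite{maddison} takes $\mathcal O(1+D)$ expected steps when $r$ is unimodal on the line.
The algorithm passes through nested bounds $B_1\supseteq B_2\supseteq\dots$ and uses the proposal in two ways.
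It draws a point from $P$ restricted to $B_n$, and it uses the number $P(B_n)$ to locate a Gumbel variable.
For a monotone ratio the bounds are superlevel sets $S(\gamma)$, and these numbers are values of the width function $w(\gamma)$ of \cite{markou}.
Ordering points by their ratio reduces a pair on any space to the monotone case.

We ask whether the linear runtime comes from the restricted draws alone, or whether the numbers $w(\gamma)$ are needed too.
The answer is an explicit functional $\kappa$ of the width function, which gives the optimal runtime on each pair (Theorem \ref{thm:main}).
The runtime stays linear exactly when the integral above is $\mathcal O(1+D)$.
Our constants are large and we have not tried to optimise them.

\textbf{Related work:}
A* coding \cite{fmh22} and its successors with runtime linear in $D_{\mathrm{KL}}$ \cite{fmh23,gprs} all use the masses of their bounds.
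The shape-constrained rejection samplers of \cite{chewi} also work with a known reference measure.

Restricted draws without masses are the setting of nested sampling \cite{skilling} and of TPA \cite{huber}.
These methods estimate the masses, at a cost quadratic in $\log(1/w)$ for constant relative error, and the target samples obtained from such estimates are approximate.
Lower bounds for a related estimation problem appear in \cite{kolmogorov}.
The closest exact method is the perfect slice sampler \cite{mira}.
Its cost is tied to the mixing of the slice chain, whose spectral gap depends only on $w$ \cite{nrs} and can be of order $e^{-D}$.
We know of no earlier bound polynomial in $D$ for exact sampling of all pairs in this setting, and of no matching lower bound.

Several of our tools are borrowed.
The walk in Lemma \ref{lem:walk} is cycle popping, or partial rejection sampling \cite{wilson,gjl}, on a path, presented as a randomness recycler \cite{fill}.
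It is driven by the two-coin algorithm \cite{glr}; see \cite{morina} for another combination of coins and perfect sampling on a ladder.
Adding weight between the modes is the multicanonical idea \cite{berg}.
The products in Lemma \ref{lem:product} are tilted versions of the estimators in \cite{walter}, and dynamic nested sampling \cite{higson} also varies the number of runs with the level.
The change of measure in Lemma \ref{lem:tilt} is standard in sequential analysis \cite{kcg}, and its infinitesimal form was applied to Bernoulli factories in \cite{mendo}.

\section*{Proof of the optimal runtime with unknown widths}

Logarithms are natural, $C$ denotes an absolute constant that may change from line to line, and $\asymp$ means equality up to absolute constant factors.

\begin{definition}[Ratio, superlevel set, width]
Let $Q\ll P$ be probability measures on a standard Borel space.
Let $r=dQ/dP$ have essential supremum $\rmax=e^D$, and take a version of $g=r/\rmax$ with values in $[0,1]$.
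We write $S(\gamma)=\{x : g(x)\ge\gamma\}$ and $w(\gamma)=P(S(\gamma))$.
\end{definition}

\begin{assumption}[Finite $D_\infty$, no plateaus]\label{ass}
We assume that $D<\infty$ and that $P(g=\gamma)=0$ for every $\gamma$.
\end{assumption}

\begin{definition}[Width-free sampler]
A width-free sampler is a randomised procedure that is given $g$ and accesses $P$ only through steps.
In step $n$ it chooses $\gamma\in\{0,g(X_1),\dots,g(X_{n-1})\}$ and receives a fresh point $X_n\sim P(\,\cdot\mid S(\gamma))$.
We write $T$ for its total number of steps.
It is exact if, for every pair satisfying Assumption \ref{ass}, it stops almost surely and its output has law $Q$.
\end{definition}

Knowing $g$ amounts to knowing an unnormalised ratio and its supremum.

\begin{definition}[Depth, spread, complexity]
The depth of a point is $U(x)=-\log w(g(x))$.
Let $h(p)=1/\log(e/p)$ for $0<p\le1$, and $h(0)=0$.
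For a real function $Y$ with median $\med Y$ under $Q$, we define its spread, and then the complexity of the pair, by
\begin{equation}
V(Y)=\int_0^D t\,h\big(Q(|Y-\med Y|>t)\big)\,dt
\quad\text{and}\quad
\kappa=1+D+V(U).
\end{equation}
We abbreviate $\mu=\med U$ and $\theta(t)=1/h\big(Q(|U-\mu|>t)\big)$.
\end{definition}

The function $h$ increases and $h(p)/p$ decreases.
Hence, for $p,p_1,p_2\in[0,1]$,
\begin{equation}\label{eq:subadd}
p\le p_1+p_2\implies h(p)\le h(p_1)+h(p_2).
\end{equation}

We call a depth \emph{available} if it is $0$ or the depth of a point already drawn.
A \emph{run} from an available depth is a sequence of steps, the first at that depth and each later one at the depth of the previous point.

\begin{lemma}[Properties of the depth]\label{lem:depth}
Almost surely $r=\rho(U)$, where $\rho$ is non-decreasing, positive on $(0,\infty)$ and tends to $\rmax$.
Under $Q$, the depth has density $q(u)=\rho(u)e^{-u}\le\min\{1,e^{D-u}\}$.
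A step at depth $a$ returns a point from $P(\,\cdot\mid U\ge a)$, whose depth is $a+\mathrm{Exp}(1)$.
A run from $a$, stopped on passing an available $b>a$, produces a unit-rate Poisson process of depths on $(a,b]$ in $1+b-a$ expected steps.
\end{lemma}
\begin{proof}
Since $g$ has no atoms, $w(g)$ is uniform under $P$, so $U\sim\mathrm{Exp}(1)$.
The quantile transform gives $r=\rho(U)$ with $\rho(u)=\rmax\inf\{\gamma: w(\gamma)\le e^{-u}\}$.
Monotonicity gives $q(u)\le Q(U\ge u)\le1$.
The set $S(g(x))$ is contained in $\{U\ge U(x)\}$ and has the same mass.
The remaining claims follow from the memoryless property.
\end{proof}

A sampler never learns the numerical value of a depth.
It can, however, compare available depths, and it knows $\rho/\rmax$ at each drawn point.

\begin{lemma}[The spread can be computed from $\log r$]\label{lem:logr}
We have $\kappa\asymp1+D+V(\log r)$.
\end{lemma}
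\begin{proof}
For any $Y$ and any constant $c$ we have $Q(|Y-\med Y|>2t)\le2Q(|Y-c|>t)$.
Indeed, this follows from the triangle inequality if $|c-\med Y|\le t$, and otherwise the right side is at least $1$.
Therefore, for any $Y$ and $Y'$,
\[
Q(|Y-\med Y|>4t)\le 2Q(|Y'-\med Y'|>t)+2Q(|Y-Y'|>t),
\]
and \eqref{eq:subadd} gives $V(Y)\le32V(Y')+32\int_0^Dt\,h(Q(|Y-Y'|>t))\,dt$.

Take $Y,Y'$ to be $U$ and $\log r$, in either order.
Then $|Y-Y'|=-\log q(U)$, and splitting at $u=D+t$ gives
\[
Q(|Y-Y'|>t)=\int_{\{q<e^{-t}\}}q(u)\,du\le(1+D+t)e^{-t}.
\]
This is at most $e^{-t/2}$ for $2\log(1+2D)\le t\le D$.
The integral in the bound on $V(Y)$ is thus at most $2\log^2(1+2D)+2D\le6D$.
\end{proof}

We begin with the lower bound.
If $P'$ has the same null sets as $P$, then $P'$ and $dQ'\propto g\,dP'$ form a pair satisfying Assumption \ref{ass} with the same $g$.
An exact sampler must be correct for this pair too.
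Throughout, $U$ and $\E$ refer to the original pair.

\begin{lemma}[Every sampler must go deep]\label{lem:deep}
Every exact width-free sampler satisfies $\E[T]\ge\max\{1,D-1\}$.
\end{lemma}
\begin{proof}
Let $M$ be the largest depth drawn, with $M=0$ if $T=0$.
Fix $0\le a<b$ and $0<\epsilon<1$.
Let $P'$ agree with $P$ on $\{U\le a\}$, and on $\{U>a\}$ let it equal
\[
e^{-a}\big(\epsilon P(\,\cdot\mid U>a)+(1-\epsilon)P(\,\cdot\mid U>b)\big).
\]
For a step at depth at most $a$, the laws of the answer under $P$ and $P'$ agree on $\{U\le a\}$.
So the law of the output, restricted to the event $\{M\le a\}$, is the same for both pairs.
Splitting according to whether the output has depth above $b$,
\[
\Pb(M\le a)\le Q(U>b)+Q'(U\le b)\le Q(U>b)+\frac{Q(U\le a)+\epsilon}{(1-\epsilon)e^{-a}\rho(b)} .
\]
Letting $b\to\infty$ and $\epsilon\to0$ gives $\Pb(M\le a)\le e^{a-D}Q(U\le a)$.
Taking $a=0$ shows that $T\ge1$ almost surely, and integrating over $a\in[0,D]$ gives $\E[M]\ge D-1$.
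Finally, $M$ is at most the sum of the $T$ exponential increments, so $\E[M]\le\E[T]$ by Wald's identity.
\end{proof}

\begin{lemma}[Tilting the proposal]\label{lem:tilt}
Let $\Phi(u)=\int_0^u\phi$ with $|\phi|\le1/4$, and let $A_n$ be the depth at which an exact width-free sampler takes step $n$.
For $\zeta\sim\mathrm{Exp}(1)$ put $Y_a=\Phi(a+\zeta)-\Phi(a)$ and $k(a)=\log\E[e^{Y_a}]-\E[Y_a]$.
Then
\begin{equation}\label{eq:tilt}
\log\E_Q[e^{\Phi(U)}]-\E_Q[\Phi(U)]\le\E\Big[\sum_{n\le T}k(A_n)\Big]
\quad\text{and}\quad
k(a)\le2\int_a^\infty\phi(u)^2e^{-(u-a)/2}\,du .
\end{equation}
\end{lemma}
\begin{proof}
Let $dP'\propto e^{\Phi(U)}dP$, so that $dQ'\propto e^{\Phi(U)}dQ$.
The left side of the first inequality is $D_{\mathrm{KL}}[Q\|Q']$, and $k(a)$ is the KL divergence between the two laws of a step at depth $a$.
By the chain rule, the divergence between the two laws of the private randomness and the first $\min\{T,n\}$ answers is $\E[\sum_{i\le\min\{T,n\}}k(A_i)]$.
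Consider the variable that equals the output if $T\le n$ and a dummy symbol otherwise.
It is a function of these data, and its two laws converge in total variation to $Q$ and $Q'$.
Data processing and lower semicontinuity give the first inequality.

For the second, $|Y_a|\le\zeta/4$ and $Y_a^2\le\zeta\int_a^{a+\zeta}\phi^2$, so
\[
k(a)\le\E[e^{Y_a}-1-Y_a]\le\tfrac12\E\big[Y_a^2e^{|Y_a|}\big]
\le\frac12\int_a^\infty\phi(u)^2\int_{u-a}^\infty xe^{-3x/4}\,dx\,du .
\]
It remains to use $xe^{-x/4}\le2$.
\end{proof}

\begin{lemma}[Lower bounds on expected $T$]\label{lem:lower}
Every exact width-free sampler satisfies
\begin{equation}
\Var_Q(U)\le\E[T]\quad\text{and}\quad V(U)\le384\,\E[T]+96D .
\end{equation}
\end{lemma}
\begin{proof}
For $\Phi(u)=\lambda u$ we have $k(a)=-\log(1-\lambda)-\lambda$.
Dividing the first inequality of \eqref{eq:tilt} by $\lambda^2/2$ and letting $\lambda\to0$ proves the first claim.

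For the second, define the measure
\[
\nu(du)=\E\Big[\sum_{n\le T}\mathbf 1(A_n\le u)\,e^{-(u-A_n)/2}\Big]du,
\]
whose total mass is $2\E[T]$.
By \eqref{eq:tilt}, $\log\E_Q[e^{\Phi(U)}]-\E_Q[\Phi(U)]\le2\int\phi^2\,d\nu$.

Fix $t>0$, and put $p=Q(U>\mu+2t)$ and $\lambda=4/(t\,h(p))$.
If $\lambda>1/4$, then $t^2h(p)\le16t$.
Otherwise take $\phi=\lambda$ on $[\mu+t,\mu+2t]$ and $\phi=0$ elsewhere.
Then $\E_Q[e^{\Phi(U)}]\ge pe^{\lambda t}$ and $\E_Q[\Phi(U)]\le\lambda t/2$, so
\[
\frac1{h(p)}\le\frac{\lambda t}2+\log p\le2\lambda^2\,\nu([\mu+t,\mu+2t]).
\]
In both cases $t^2h(p)\le32\,\nu([\mu+t,\mu+2t])+16t$.
If the lower tail $Q(U<\mu-2t)$ is nonzero, the same argument applies to it with $\phi=-\lambda$ on $[\mu-2t,\mu-t]$.
By \eqref{eq:subadd} and the monotonicity of $\theta$,
\[
\int_{2t}^{4t}\frac{s\,ds}{\theta(s)}\le\frac{6t^2}{\theta(2t)}\le192\,\nu\big(\{u : t\le|u-\mu|\le2t\}\big)+192\,t .
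\]
Summing over $t=D/4,D/8,\dots$ proves the claim.
\end{proof}

Lemmas \ref{lem:tilt} and \ref{lem:lower} remain valid, with the same proofs, if a step may use any threshold $\gamma<1$.

We now construct the sampler.
Its last stage is exact for any choice of the numbers $a_i$ below.
The earlier stages only serve to choose these numbers well, so their errors cost time but cause no bias.

\begin{lemma}[Exact sampling on a ladder]\label{lem:walk}
Let $0=v_0<\dots<v_n$ be available depths.
Put $g_i=\rho(v_i)/\rmax$ for $1\le i<n$ and $g_n=1$.
Given numbers $a_i\ge g_i$, define
\[
\omega_i=\rmax\,a_ie^{-v_{i-1}},\qquad F_k=\omega_1+\dots+\omega_k,\qquad G_i=e^{v_i-v_{i-1}} .
\]
There is a width-free procedure that takes a random number $\tau$ of steps and then either fails or returns a point, such that $\Pb(\text{it returns a point in }dx\mid\tau)=Q(dx)/F_n$ and
\begin{equation}\label{eq:walk}
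\E[\tau]\le\sum_{i=1}^nG_i+\sum_{1<j<n}(G_{j-1}+G_j)\frac{F_{j-1}(F_n-F_j)}{\omega_jF_n}.
\end{equation}
\end{lemma}
\begin{proof}
\emph{Coins.}
For $k<n$, coin $k$ is tossed by repeating the following round.
Take a step at depth $v_{k-1}$.
Independently, with probability $a_k/(a_k+a_{k+1})$, answer tails.
Otherwise answer heads if the new depth exceeds $v_k$, and start another round if it does not.
Heads has probability $p_k=\omega_{k+1}/(\omega_k+\omega_{k+1})$.
The number of rounds is independent of the answer and has mean at most $G_k$.

\emph{The walk.}
Start in state $(k,i)=(1,1)$.
While $k<n$, toss coin $k$ and move to
\[
(k+1,i)\ \text{on tails},\qquad(k+1,k+1)\ \text{on heads if }i=k,\qquad(k-1,i)\ \text{on heads if }i<k .
\]
We claim that, given the history of $k$ and the numbers of rounds, $i$ has law $\omega_i/F_k$ on $\{1,\dots,k\}$.
Suppose this holds before a toss.
Since $p_k\omega_k=(1-p_k)\omega_{k+1}$, the next state is $(k+1,i)$ with probability $(1-p_k)\omega_i/F_k$ for each $i\le k+1$.
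It is $(k-1,i)$ with probability $p_k\omega_i/F_k$ for each $i\le k-1$.
This proves the claim.

It also shows that $k$ is a finite birth--death chain, whose downward and upward probabilities are in the ratio $\omega_{k+1}F_{k-1}:\omega_kF_{k+1}$.
Let $\delta_k$ be the expected number of downward moves from $k$, so that $\delta_n=0$.
The expected number of upward moves from $k<n$ is $1+\delta_{k+1}$.
Hence, by backward induction,
\[
\delta_k=(1+\delta_{k+1})\frac{\omega_{k+1}F_{k-1}}{\omega_kF_{k+1}}=\frac{F_{k-1}(F_n-F_k)}{\omega_kF_n}.
\]
Coin $k$ is tossed $1+\delta_k+\delta_{k+1}$ times on average.
Allowing $1\le G_n$ for one final step, we obtain \eqref{eq:walk}.

\emph{The final step.}
From the terminal state $(n,i)$, draw $X$ by a step at depth $v_{i-1}$.
Fail if $i<n$ and $U(X)>v_i$.
Otherwise return $X$ with probability $g(X)/a_i$, which is at most $1$.
Almost every point $x$ can be returned from exactly one $i$, and given $\tau$ this has probability
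\[
\frac{\omega_i}{F_n}\cdot e^{v_{i-1}}P(dx)\cdot\frac{g(x)}{a_i}=\frac{Q(dx)}{F_n}. \qedhere
\]
\end{proof}

\begin{definition}[Plan, good plan]
A plan consists of available depths $0<m\le b$ and a finite list of intervals $(l,l']\subseteq(0,b]$ with available endpoints, including six copies of $(0,b]$.
Its size is $\Lambda=\sum(1+l'-l)$.
Let $N(u)\ge6$ be the number of listed intervals that contain $u$, and let
\[
\Delta(u)=\Big|\int_m^u\frac{dv}{N(v)}\Big| .
\]
We say that $v$ is beyond $u$, written $v\succ u$, if $m\le u<v$ or $v<u<m$.
The plan is good if
\begin{equation}\label{eq:good}
\int_0^be^{3\Delta(u)}q(u)\,du+e^{3\Delta(b)+D-b}\le3 .
\end{equation}
\end{definition}

We use two standard facts about a Poisson process $\Pi$ with diffuse intensity $\eta$ \cite{last}.
First, $\E[\prod_{y\in\Pi}c(y)]=\exp\int(c-1)\,d\eta$ for finite $\eta$ and bounded $c\ge0$.
Second, Mecke's formula states that $\E[\sum_{u\in\Pi}\psi(u,\Pi)]=\int\E[\psi(u,\Pi\cup\{u\})]\,\eta(du)$ for $\psi\ge0$.
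It holds likewise for sums over distinct pairs, with both points added.

\begin{lemma}[Products over a Poisson process]\label{lem:product}
Given a plan, let $\Pi$ be a Poisson process with intensity $N(u)\,du$ on $(0,b]$.
Let $c=1+N^{-1}-N^{-2}$ above $m$ and $c=1-N^{-1}-N^{-2}$ below $m$.
Let $\chi(u)$ be the product of $c(y)$ over the points $y\in\Pi$ between $m$ and $u$, and put $\xi(u)=e^{m-u}\chi(u)$.
Then
\begin{equation}
\E[\xi(u)]=e^{-\Delta(u)},\qquad
\E\Big[\frac1{\xi(u)}\Big]\le e^{3\Delta(u)},\qquad
\E\Big[\frac{\xi(v)}{\xi(u)}\Big]=e^{\Delta(u)-\Delta(v)}\ \text{ for }v\succ u .
\end{equation}
\end{lemma}
\begin{proof}
Above $m$ we have $-1+N(c-1)=-1/N$, and below $m$ we have $1+N(c-1)=-1/N$.
The product formula then gives both equalities.
For $1/\xi$, the corresponding integrands above and below $m$ are
\[
1+N(c^{-1}-1)=\frac{2N-1}{N^2+N-1}
\quad\text{and}\quad
-1+N(c^{-1}-1)=\frac{2N+1}{N^2-N-1}.
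\]
Both are at most $3/N$ when $N\ge6$.
\end{proof}

\begin{lemma}[Sums over a Poisson ladder]\label{lem:ladder}
Let $v_1<\dots<v_{n-1}$ be a Poisson process of rate $4$ on $(0,b)$, and put $v_{-1}=v_0=0$ and $v_n=b$.
Let $H_i=e^{v_i-v_{i-2}}$, and let $\sigma$ be the measure $4\,du$ on $(0,b)$ plus a unit atom at $b$.
For non-negative functions $\psi$,
\begin{equation}
\E\Big[\sum_{i=1}^nH_i^2\psi(v_i)\Big]\le4\int\psi\,d\sigma
\quad\text{and}\quad
\E\Big[\sum_{j\ne k}H_jH_k\psi(v_j,v_k)\Big]\le4\iint\psi\,d\sigma\,d\sigma .
\end{equation}
\end{lemma}
\begin{proof}
For fixed $u$, let $\log H(u)$ be the distance from $u$ to the second Poisson point below it, or to $0$ if there is no such point.
This distance is stochastically dominated by a sum of two independent exponentials of rate $4$, so $\E[H(u)^2]\le4$.
By Cauchy--Schwarz, also $\E[H(u)H(v)]\le4$.
Adding points can only decrease $H$, so Mecke's formula gives both bounds.
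\end{proof}

\begin{lemma}[A good plan yields a sample]\label{lem:useplan}
Given any plan, a width-free sampler can construct a ladder and numbers $a_i$ for Lemma \ref{lem:walk} in almost surely finitely many steps.
If the plan is good, then with probability at least $1/C$ this construction and the procedure of Lemma \ref{lem:walk} together return a point within $C\Lambda$ steps.
\end{lemma}
\begin{proof}
\emph{Construction.}
One run across each listed interval produces the process $\Pi$ of Lemma \ref{lem:product}.
Four further runs across $(0,b]$ produce an independent ladder as in Lemma \ref{lem:ladder}.
This takes $\tau_0$ steps, with $\E[\tau_0]\le2\Lambda$.
The sampler sets
\begin{equation}
a_i=g_i+\frac{\chi(v_i)}{N(v_i)}\sum_{k=1}^n\frac{g_k}{\chi(v_{k-1})},
\end{equation}
which needs only values of $g$ and comparisons of available depths.

For the analysis, let $\bar q=q$ on $(0,b)$ and $\bar q(b)=e^{D-b}$.
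Put $\pi_i=\rmax g_ie^{-v_{i-1}}=G_i\bar q(v_i)$.
Then the weights of Lemma \ref{lem:walk} are
\begin{equation}\label{eq:omega}
\omega_i=G_i\Big(\bar q(v_i)+z\,\frac{\xi(v_i)}{N(v_i)}\Big),
\quad\text{where}\quad z=\sum_{k=1}^n\frac{\pi_k}{\xi(v_{k-1})}.
\end{equation}
Suppose the plan is good, so that $\int e^{3\Delta}\bar q\,d\sigma\le12$.
In each estimate below we average over $\Pi$ by Lemma \ref{lem:product}, and then over the ladder by Lemma \ref{lem:ladder}.

\emph{The factor $z$.}
Since $N\ge6$, we have $G_ke^{3\Delta(v_{k-1})}\le H_k^2e^{3\Delta(v_k)}$, and so $\E[z]\le48$.
The sum $\sum_k\pi_k$ is at least $\int q=1$, because $\rho$ is non-decreasing.
Cauchy--Schwarz gives $1/z\le\sum_k\pi_k\xi(v_{k-1})/(\sum_k\pi_k)^2$, and so $\E[1/z]\le1$.

\emph{The total weight.}
By \eqref{eq:omega}, $F_n\le(1+z)W_1$, where $W_1=\sum_iG_i\big(\bar q(v_i)+\xi(v_i)/N(v_i)\big)$.
The integral of $e^{-\Delta}/N$ on either side of $m$ is at most $1$.
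Hence $\int e^{-\Delta}N^{-1}d\sigma\le9$ and $\E[W_1]\le4(12+9)$.

\emph{The length of the walk.}
In \eqref{eq:walk} we have $F_{j-1}(F_n-F_j)/F_n\le\min\{F_{j-1},F_n-F_j\}\le\sum_{k:\,v_k\succ v_j}\omega_k$.
Also $\omega_j\ge z\,\xi(v_j)/N(v_j)$ and $G_{j-1}+G_j\le2H_j$.
So the right side of \eqref{eq:walk} is at most $(1+1/z)W_2$, where
\[
W_2=\sum_iH_i+2\sum_{j,k:\,v_k\succ v_j}H_jH_k\,N(v_j)\Big(\frac{\bar q(v_k)}{\xi(v_j)}+\frac{\xi(v_k)}{N(v_k)\,\xi(v_j)}\Big).
\]
Since $\Delta(u)\le\Delta(v)$ when $v\succ u$, for each $u$ we have
\[
\int_{v\succ u}\Big(\bar q(v)e^{3\Delta(u)}+\frac{e^{\Delta(u)-\Delta(v)}}{N(v)}\Big)\sigma(dv)\le12+5 .
\]
No point is beyond $b$, so $\E[W_2]\le4(4b+1)+8\cdot17\cdot4\int_0^bN(u)\,du\le C\Lambda$.

\emph{Conclusion.}
By Markov's inequality, with probability at least $1/2$ none of $\tau_0,z,1/z,W_1,W_2$ exceeds ten times the above bound on its mean.
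Condition on such an outcome.
Then $F_n\le C$, and by \eqref{eq:walk} and Markov's inequality $\tau\le C\Lambda$ with probability at least $1/2$.
Given $\tau$, a point is returned with probability $1/F_n$.
\end{proof}

It remains to find a good plan of size $\mathcal O(\kappa)$ in $\mathcal O(\kappa)$ steps, without knowing $\mu$ or $\theta$.

\begin{lemma}[The spread on longer ranges]\label{lem:long}
For every $L>0$,
\begin{equation}
\frac{L^2}{2\theta(L)}\le\int_0^L\frac{t\,dt}{\theta(t)}\le9\kappa+2L .
\end{equation}
\end{lemma}
\begin{proof}
The first inequality holds because $\theta$ is non-decreasing.
In particular $1/\theta(D)\le\min\{1,2V(U)/D^2\}$.
So the range $D\le t\le2+2D$ contributes at most $(4+4D^2)/\theta(D)\le4+8V(U)$.
Next, $Q(U>u)\le e^{D-u}$ implies $\mu\le D+\log2$.
For $t\ge2+2D$ we thus have $Q(|U-\mu|>t)\le e^{D-t}$, and the integrand is at most $2$.
\end{proof}

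\begin{lemma}[Finding a good plan]\label{lem:findplan}
For each $K=4^J$ with integer $J\ge0$, there is a width-free procedure that almost surely produces a plan.
If $K\ge\kappa$, then with probability at least $1/2$ it takes at most $CK$ steps and produces a good plan of size at most $CK$.
\end{lemma}
\begin{proof}
Let $A$ be a large absolute integer, fixed below.
Put $s=A2^J$ and $t_j=2^js$ for $0\le j\le J$, so that $t_j^2=A^24^jK$ and $t_J=AK$.

\emph{Construction.}
Make two runs of $n=16AK$ steps from depth $0$.
The $n$ smallest depths $v_1<\dots<v_n$ are the first points of a Poisson process of rate $2$.
Put $v_0=0$ and $b=v_n$.
Cut $(0,b]$ at every $2s$-th point, which gives $8\cdot2^J$ half-open blocks.

We build windows $(0,b]=I_J\supset\dots\supset I_0$, where $I_j$ consists of $8\cdot2^j$ consecutive blocks.
For $j=J,\dots,1$, round $j$ is as follows.
\begin{enumerate}
\item Make $n_j=\lceil s4^{-j}\rceil$ runs across $I_j=(l,l']$.
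Let $\hat u(v)$ be the number of their points in $(l,v]$, divided by $n_j$.
For $R\subseteq I_j$ put $\hat\pi(R)=\sum_{v_i\in R}(\rho(v_i)/\rmax)\,e^{-\hat u(v_{i-1})}$.
\item Divide $I_j$ into eight consecutive parts of $2^j$ blocks, and select a part with the largest $\hat\pi$.
Let $I_{j-1}$ consist of four consecutive parts that include the selected part and its neighbours in $I_j$.
\item Record $\hat\theta_j=\log\big(\hat\pi(I_j)/\hat\pi(I_j\setminus I_{j-1})\big)>0$.
\end{enumerate}
Put $\hat\theta_0=1$, and let $m$ be the right end of $I_0$.
The plan lists six copies of $(0,b]$ and $N_j=\lceil200\,t_j/\hat\theta_j\rceil$ copies of each $I_j$.

\emph{Choice of $A$.}
Suppose $K\ge\kappa$.
Put $\theta_j=\theta(t_j/8)$, $R_j=\{u:|u-\mu|>t_j/8\}$ and $\epsilon_j=\sqrt A\,4^j$.
We apply Lemma \ref{lem:long} with $L=t_j/8$, for which $9\kappa+2L\le10AK$.
This gives the first bound below.
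Summing the integral over the intervals $[t_j/16,t_j/8]$ gives the second:
\begin{equation}\label{eq:scales}
\theta_j\ge\frac{A4^j}{1280}
\quad\text{and}\quad
\sum_{j=1}^J\frac{t_j^2}{\theta_j}\le2000\,AK .
\end{equation}
For $A$ large enough, the first bound implies, for all $j$,
\begin{equation}\label{eq:margin}
2\epsilon_j+\log(32A)\le\theta_j/8 .
\end{equation}

Define $\pi(R)=\sum_{v_i\in R}\rho(v_i)e^{-v_{i-1}}$, summing over $1\le i\le n$.
If $R$ is a union of blocks, then $\pi(R)\ge Q(U\in R)$.
If $R$ is deterministic, Mecke's formula gives $\E[\pi(R)]\le4\,Q(U\in R)$, because the rate is $2$ and the exponential of the gap below a fixed point has mean at most $2$.
Consider three events.
\begin{enumerate}
\item[(i)] Every block has length in $[s/2,2s]$.
Each length has mean $s$ and variance $s/2$, so this fails with probability at most $8\cdot2^J\cdot2/s=16/A$.
On this event $b\ge4AK$, $|I_j|\le16t_j$, and the parts of $I_j$ have length at least $t_j/2$.
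\item[(ii)] We have $\pi((0,b])\le A$, and $\pi(R_j)\le e^{-\theta_j/2}$ for $1\le j\le J$.
By Markov's inequality, this fails with probability at most $4/A+\sum_j4e^{1-\theta_j/2}$.
\item[(iii)] In every round, $|\hat u(v)-(v-l)|\le\epsilon_j$ throughout $I_j$.
Given (i) and the earlier rounds, Doob's maximal inequality bounds the probability of failure in round $j$ by $|I_j|/(n_j\epsilon_j^2)\le16\cdot2^{-j}/A$.
\end{enumerate}
Fix $A$ so that \eqref{eq:margin} holds and the three events hold together with probability at least $3/4$.
Given (i), the expected number of steps is at most
\[
2n+\sum_{j=1}^J(s4^{-j}+1)(1+16\cdot2^js)\le CK .
\]
So with probability at least $1/2$, all three events hold and at most $CK$ steps are taken.
We assume this from now on.

\emph{The windows keep the bulk of the target.}
By (iii), in round $j$ any ratio of two values of $\hat\pi$ is within a factor $e^{2\epsilon_j}$ of the same ratio for $\pi$.
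We show by downward induction that $(0,b]\setminus I_j\subseteq R_j$, which is trivial for $j=J$.
If it holds for some $j\ge1$, then
\[
\pi(I_j)\ge Q(U\le b)-e^{-\theta_j/2}\ge1-e^{D-b}-e^{-\theta_j/2}\ge1/4 .
\]
The selected part therefore has $\pi$-mass at least $e^{-2\epsilon_j}/32$, which exceeds $e^{-\theta_j/2}$ by \eqref{eq:margin}.
By (ii), it contains a point within $t_j/8$ of $\mu$.
Every point of $I_j\setminus I_{j-1}$ is at distance at least $t_j/2$ from the selected part, and so lies in $R_j$.
As $R_j\subseteq R_{j-1}$, this completes the induction.

Using $I_j\setminus I_{j-1}\subseteq R_j$, $1/4\le\pi(I_j)\le A$ and \eqref{eq:margin}, we obtain for $1\le j\le J$
\begin{align}
\hat\theta_j&\ge\theta_j/2-\log4-2\epsilon_j\ge\theta_j/4, \label{eq:thetahat}\\
Q(U\in I_j\setminus I_{j-1})&\le\pi(I_j\setminus I_{j-1})\le Ae^{2\epsilon_j-\hat\theta_j}\le e^{-\hat\theta_j/2}. \label{eq:shell}
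\end{align}

\emph{The plan is small and good.}
By \eqref{eq:thetahat} and \eqref{eq:scales},
\[
\Lambda\le6(1+b)+\sum_{j=0}^J\Big(1+\frac{200\,t_j}{\hat\theta_j}\Big)(1+16t_j)
\le C\Big(t_J+t_0^2+\sum_{j=1}^J\frac{t_j^2}{\theta_j}\Big)\le CK .
\]
For $u\in I_j$, the interval between $m$ and $u$ lies in $I_j$, so $3\Delta(u)\le48t_j/N_j\le\hat\theta_j/4$.
Also $3\Delta(b)\le b/2$, and $\hat\theta_j/4\ge\theta_j/16\ge4^j$ for $j\ge1$.
By \eqref{eq:shell}, the left side of \eqref{eq:good} is at most
\[
e^{1/4}+\sum_{j=1}^Je^{-\hat\theta_j/4}+e^{D-b/2}\le3. \qedhere
\]
\end{proof}

\begin{lemma}[Three explicit families]\label{lem:examples}
The following pairs on the line have unimodal ratios and satisfy Assumption \ref{ass}.
\begin{enumerate}
\item[(a)] If $P=\mathcal N(0,1)$ and $Q=\mathcal N(0,\beta^2)$ with $0<\beta<1$, then $\kappa\asymp1+D$.
\item[(b)] If $P=\mathcal N(0,1)$ and $Q=\mathcal N(\beta,1/2)$ with $\beta\ge1$, then $\kappa\asymp D\log(1+D)$.
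\item[(c)] If $P$ is uniform on $[0,1]$ and $r(x)=1-x+\beta\max\{0,1-\beta x\}$ with $\beta\ge1$, then $D=\log(1+\beta)$ and $\Var_Q(U)\ge(\log\beta)^2/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Z$ be standard normal.
In (a), under $Q$ we have $\log r=D-(1-\beta^2)Z^2/2$.
So $Q(|\log r-\med\log r|>t)\le Ce^{-t}$ and $V(\log r)\le CD$, and Lemma \ref{lem:logr} applies.

In (b), $D=\beta^2+\frac12\log2$, and under $Q$ the function $\log r$ is a constant plus $Y=\beta Z/\sqrt2-Z^2/4$.
A median is within one standard deviation of the mean, so $|\med Y|\le2\beta$.
Hence
\[
\Pb\big(\beta Z/\sqrt2<-t-2\beta\big)\le\Pb(|Y-\med Y|>t)\le\Pb\big(\beta|Z|/\sqrt2+Z^2/4>t-2\beta\big).
\]
For $t\le D\le2\beta^2$, Gaussian tail bounds now give $1/h(\Pb(|Y-\med Y|>t))\asymp1+t^2/\beta^2$.
Therefore $V(\log r)\asymp\beta^2\log(1+D^2/\beta^2)\asymp D\log(1+D)$, and Lemma \ref{lem:logr} applies again.

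In (c), $r$ is strictly decreasing, so $U(x)=-\log x$.
The target is an equal mixture of the laws of $X$ and $X/\beta$, where $X$ has density $2(1-x)$.
The means of $U$ under the two components differ by $\log\beta$, which gives the variance bound.
\end{proof}

In family (c), the superlevel sets are exactly the nested bounds of A* sampling.

\begin{theorem}[Optimal runtime with unknown widths]\label{thm:main}
There is an exact width-free sampler such that, for every pair satisfying Assumption \ref{ass},
\begin{equation}
\E[T]\le C\kappa .
\end{equation}
Conversely, for every exact width-free sampler and every such pair,
\begin{equation}
\E[T]\ge\max\big\{\kappa/600,\ \Var_Q(U)\big\}.
\end{equation}
Here $\kappa\asymp1+D+V(\log r)$.
In particular, as $D\to\infty$ the optimal worst-case runtime is $\Theta(D^2)$, and the optimal runtimes on the three families of Lemma \ref{lem:examples} are $\Theta(D)$, $\Theta(D\log D)$ and $\Theta(D^2)$.
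\end{theorem}
\begin{proof}
Lemma \ref{lem:deep} gives $1\le\E[T]$ and $D\le2\E[T]$.
With Lemma \ref{lem:lower}, this yields $\kappa\le(1+2+384+192)\,\E[T]$ and proves the lower bound.

For the upper bound, an \emph{attempt} with guess $K$ applies Lemmas \ref{lem:findplan}, \ref{lem:useplan} and \ref{lem:walk} in turn, and is abandoned if it would exceed $C_0K$ steps.
If the absolute constant $C_0$ is large enough and $K\ge\kappa$, an attempt returns a point with probability at least an absolute constant $c_0>0$.
Choose an integer $n_0$ with $(1-c_0)^{n_0}\le1/8$.
The sampler makes $n_0$ independent attempts for each of $K=1,4,16,\dots$ and outputs the first point returned.
Let $K_0<4\kappa$ be the first guess that is at least $\kappa$.
Then
\[
\E[T]\le n_0C_0K_0\Big(\sum_{i\ge0}4^{-i}+\sum_{i\ge1}4^i8^{-i}\Big)\le12\,n_0C_0\,\kappa .
\]

To see that the sampler is exact, let $\tau^*$ be the number of steps an attempt would take without the cutoff.
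By Lemma \ref{lem:walk}, conditionally on $\tau^*$ and on everything drawn before the walk, that attempt returns a point in $dx$ with probability $Q(dx)/F_n$.
With the cutoff, the unconditional probability is therefore
\[
\E\big[\mathbf 1(\tau^*\le C_0K)/F_n\big]\,Q(dx).
\]
This is a multiple of $Q(dx)$ for every $K$, whether or not $K\ge\kappa$.
Since the attempts are independent, the output has law $Q$.

The remaining claims follow from Lemmas \ref{lem:logr} and \ref{lem:examples}, together with $\kappa\le1+D+D^2/2$.
\end{proof}

\end{document}
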